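# Square-Root Regret without Resets in Deterministic Systems with Noisy Rewards and a Linear Optimal Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning when transitions are deterministic, rewards are noisy, initial states are chosen by an adversary, and the optimal action-value function $Q^*$ is linear in $d$ features. No closure property or simulator is assumed. For a fixed number $A$ of actions, the known polynomial guarantee requires resets and uses $\epsilon^{-\Theta(A)}$ samples. We propose *anchored constraint propagation (ACP)*, which never resets and has regret $\tilde O(d^{A+1/2}H^{A+1}\sqrt J)$ over $J$ episodes of horizon $H$, for parameters of norm $O(\sqrt d)$. The guarantee extends to arbitrarily large finite action sets, with $A$ replaced by the number of nearly optimal actions at a state. We also prove a lower bound of order $d^{A/4}\sqrt J$ that holds at a polylogarithmic horizon. The square-root rate is therefore optimal, and the exponent of $d$ must grow linearly with $A$.

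## 1. Introduction

Most efficiency guarantees for reinforcement learning with linear features assume that many functions are linear. Examples are all Bellman backups of linear functions [4, 17] and the values of all policies. Much less is understood when only $Q^*$ is linear.

Wen and Van Roy [15] resolved the case with no randomness. Their algorithm, optimistic constraint propagation (OCP), is suboptimal in at most $d$ episodes, whatever the action set and the initial states. This guarantee does not survive noise. Weisz, Amortila and Szepesvári [13] proved an exponential lower bound with deterministic transitions, noise in the final reward only, and exponentially many actions. Weisz, Szepesvári and György [14] obtained a lower bound of $2^{\Omega(A)}$ with $A=\Theta(\min\{d^{1/4},H^{1/2}\})$ actions.

For few actions, the best positive result we know is TensorPlan [12], which was extended in [14] to linear $Q^*$ with deterministic transitions and noisy rewards. It behaves $\epsilon$-optimally using $\mathrm{poly}((dH/\epsilon)^A)$ queries. It removes noise by returning many times to the same state. If the initial state is fixed, returns can be simulated by replaying actions, and the resulting regret bound scales as $J^{1-\Theta(1/A)}$. If the initial state changes, no state need ever recur and the method does not apply.

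Other positive results assume a gap between the best and second-best actions, together with a fixed initial state [3], a low-variance condition [2], or the ability to revisit states [7]. With stochastic transitions, a gap alone is not enough [11]. A recent line of work treats deterministic transitions with changing initial states, but assumes Bellman completeness [9, 16] or linear values for every policy [6].

Three questions thus remain for linear $Q^*$ with deterministic transitions and noisy rewards.

1. Is learning possible without resets, with a cost polynomial in $d$ and $H$? To our knowledge this was unknown even for $A=2$.
2. Must the exponent of $1/\epsilon$ grow with $A$?
3. Must the exponent of $d$ grow with $A$, or is a cost of $2^{O(A)}\mathrm{poly}(d,H)$ possible?

The setting describes, for instance, an agent that receives a new prompt in each episode, extends it one symbol at a time, and is given a noisy score.

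We answer all three questions. Without resets, ACP loses more than $\epsilon$ in at most $(dH)^{O(A)}/\epsilon^2$ episodes, up to logarithmic factors and simultaneously for all $\epsilon$ (Theorem 1). The same holds for any finite action set if at most $m$ actions per state are within $\Delta$ of optimal, with $m$ in place of $A$ and for $\epsilon\le H\Delta$. In the other direction, every algorithm has regret $d^{\Omega(A)}\sqrt J$ on some system (Theorem 2).

The algorithm adapts the central observation of [15]. In each episode of OCP, the *last* state-action pair whose value is undetermined gets its value exactly, because everything after it is already known. Under noise nothing is known exactly, so we use the last pair whose confidence interval is *widest*. Everything after this pair is known at least as accurately as the pair itself. That relative guarantee removes the $\epsilon^{-\Theta(A)}$ cost of the second idea we borrow, TensorPlan's product of Bellman residuals over actions [12]. Frozen policy iteration [6] also retains only a well-explored part of each trajectory, under its stronger assumption. Our lower bound builds on the round-based construction of [14].

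## 2. Episodic Learning with Noisy Rewards

A system has a state space, a finite action set $\mathcal A$ of size $A$, a horizon $H$, transition functions $F_t$, and mean rewards $R_t$. The agent does not know $F$ or $R$.

Episode $j=0,\dots,J-1$ starts at a state $x_{j,0}$, which may depend arbitrarily on earlier episodes. In period $t=0,\dots,H-1$ the agent selects $a_{j,t}$, observes
$$r_{j,t}=R_t(x_{j,t},a_{j,t})+\xi_{j,t},$$
and moves to $x_{j,t+1}=F_t(x_{j,t},a_{j,t})$. Given everything that precedes it, the noise satisfies $\mathbb E[e^{\lambda\xi_{j,t}}]\le e^{\lambda^2/2}$ for all real $\lambda$. This includes rewards in $[0,1]$.

The optimal value functions satisfy $V_H^*=0$, $Q_t^*(x,a)=R_t(x,a)+V^*_{t+1}(F_t(x,a))$ and $V_t^*(x)=\max_aQ_t^*(x,a)$. At its current state, the agent sees a feature vector $\phi_t(x,a)\in\mathbb R^d$ for each action. We set $\phi_H=0$.

**Assumption 1.** We have $Q_t^*(x,a)=\phi_t(x,a)^\top\theta^*$ for all $(x,a,t)$, where $\|\phi_t(x,a)\|\le1$ and $\|\theta^*\|\le B$ for a known $B\ge1$.

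Separate parameters for each period are covered by replacing $d$ with $dH$ and $B$ with $B\sqrt H$.

**Assumption 2.** For known $m\ge1$ and $\Delta\in(0,\infty]$, at each $(x,t)$ at most $m$ actions satisfy $V_t^*(x)-Q_t^*(x,a)<\Delta$.

Assumption 2 always holds with $m=A$ and $\Delta=\infty$. The case $m=1$ is the gap assumption with unique optimal actions.

The loss in episode $j$ is
$$\rho_j=V_0^*(x_{j,0})-\sum_tR_t(x_{j,t},a_{j,t})=\sum_t\big[V_t^*(x_{j,t})-Q_t^*(x_{j,t},a_{j,t})\big],$$
and $\mathrm{Regret}(J)=\sum_{j<J}\rho_j$.

## 3. Inefficient Uses of the Bellman Equation

Because transitions are deterministic, each $\theta$ predicts the mean reward of each observed transition $z=(x,a,x',t)$:
$$f_\theta(z)=\min_{a'\in\mathcal A}\big(\phi_t(x,a)-\phi_{t+1}(x',a')\big)^\top\theta .$$
The Bellman equation says that $f_{\theta^*}(z)=R_t(x,a)$. One might therefore fit $f_\theta$ by least squares and appeal to regret bounds based on the eluder dimension [10]. That dimension is exponential already for two actions, as is known for rectified linear functions (see [8]).

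**Example 1.** Take $2^{\Omega(d)}$ unit vectors $v_i\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$, and let $\theta_k=(v_k,1)$. Suppose the two feature differences of transition $z_i$ are $0$ and $(-v_i,1/2)$. Then $f_{\theta_k}(z_i)=-\tfrac12\mathbf 1[i=k]$. The rewards of all the other transitions do not determine the reward of $z_i$.

The errors in this example are underestimates, and an optimistic agent is harmed only by overestimates. If $\theta$ overestimates a reward by $e$, then all $A$ residuals in the minimum are at least $e$. If $\theta$ predicts the reward correctly, one residual is zero. The product of the residuals separates these cases and is a polynomial of degree $A$ in $\theta$. This is the device of [12].

The product, however, may be as small as $e^A$, while an estimation error in one factor is multiplied by other factors of order one. Detecting it then takes about $e^{-2A}$ samples. This cost would disappear if all relevant factors were of size comparable to $e$. ACP arranges for that to be the case.

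## 4. Anchored Constraint Propagation

Fix $\delta\in(0,1)$ and define
$$L=\ln\frac{9JHB^2}{\delta},\qquad D=\binom{d+m}{m},\qquad W=40dL+16B^2,$$
$$\kappa=64H\sqrt{dL},\qquad \beta=\kappa^m\sqrt{mDW/d}.$$
Let $z_{j,t}$ be the transition in period $t$ of episode $j$, and let
$$\mathrm{Err}_j(\theta)=\sum_{i<j}\sum_t\big(f_\theta(z_{i,t})-r_{i,t}\big)^2.$$

ACP maintains a decreasing sequence of sets $\Theta_j$. Each episode adds two constraints, one from this squared error and one from a linear regression. The regression receives a single observation per episode.

**Algorithm 1 (ACP).** Set $\Theta_0=\{\theta:\|\theta\|\le B\}$, $\Lambda_0=I$ and $\hat\theta_0=0$. In episode $j$, do the following.

1. Set $\sigma\leftarrow0$.
2. For $t=0,\dots,H-1$, write $x=x_{j,t}$ and $w_a=\beta\|\phi_t(x,a)\|_{\Lambda_j^{-1}}$. Choose
$$u_{j,t}\in\arg\max_a\{\phi_t(x,a)^\top\hat\theta_j+3w_a\},\qquad s_{j,t}=w_{u_{j,t}}.$$
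   - If $\min\{s_{j,t},\Delta/8\}\ge\sigma$, period $t$ is an *anchor*. Set $\sigma\leftarrow\min\{s_{j,t},\Delta/8\}$ and $\tau\leftarrow t$, and apply $u_{j,t}$.
   - Otherwise, if $t=\tau+1$, first choose $\theta\in\Theta_j$ to maximize $\max_a\phi_t(x,a)^\top\theta$. Whether or not $t=\tau+1$, apply an action that maximizes $\phi_t(x,a)^\top\theta$ for the current $\theta$.
3. Let $\sigma_j,\tau_j,\theta_j$ be the final values of $\sigma,\tau,\theta$. Set
$$\varphi_j=\phi_{\tau_j}(x_{j,\tau_j},a_{j,\tau_j}),\qquad y_j=\sum_{t\ge\tau_j}r_{j,t},$$
$$\Lambda_{j+1}=\Lambda_j+\varphi_j\varphi_j^\top,\qquad \hat\theta_{j+1}=\Lambda_{j+1}^{-1}\sum_{i\le j}\varphi_iy_i.$$
4. Let $\Theta_{j+1}$ consist of those $\theta\in\Theta_j$ that satisfy
$$\|\theta-\hat\theta_{j+1}\|_{\Lambda_{j+1}}\le\beta\quad\text{and}\quad \mathrm{Err}_{j+1}(\theta)\le\min_{\|\theta'\|\le B}\mathrm{Err}_{j+1}(\theta')+10dL.$$

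Ties are broken by a fixed rule. If $\Theta_j$ is empty, the agent uses $\theta=0$. Period $0$ is always an anchor, and $\theta_j$ is needed only when $\tau_j<H-1$.

Two properties follow from the definition. First,
$$\sigma_j=\max_t\min\{s_{j,t},\Delta/8\},\qquad s_{j,t}<\sigma_j\le\Delta/8\quad\text{for all }t>\tau_j.\tag{1}$$
Second, the trajectory of episode $j$, including $\tau_j$, is determined by earlier episodes and $x_{j,0}$. Selecting the last anchor in hindsight therefore does not bias the noise in $y_j$.

## 5. Sample Efficiency of Anchored Constraint Propagation

### 5.1. Learning with Few Nearly Optimal Actions

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, ACP satisfies*
$$\sum_{j<J}\min\{\rho_j,H\Delta\}^2\le\Gamma:=m\binom{d+m}{m}(64H)^{2m+2}(dL)^{m+1}\Big(40L+\frac{16B^2}{d}\Big).$$

Counting large terms and applying the Cauchy–Schwarz inequality, with $\rho_j\le2BH$, gives the following.

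**Corollary 1.** *On the same event, for every $\epsilon>0$, at most $\Gamma/\min\{\epsilon,H\Delta\}^2$ episodes have $\rho_j\ge\epsilon$. Moreover,*
$$\mathrm{Regret}(J)\le\sqrt{\Gamma J}+\frac{2B\Gamma}{H\Delta^2}.$$

We record three cases, each with $B=O(\sqrt d)$.

- **A fixed number of actions.** Taking $m=A$ and $\Delta=\infty$ gives regret $\tilde O(d^{A+1/2}H^{A+1}\sqrt J)$. For two actions this is $\tilde O(d^{5/2}H^3\sqrt J)$.
- **Many actions, few of them competitive.** The bound does not depend on $A$. For fixed $m$, the regret is $\tilde O(d^{m+1/2}H^{m+1}\sqrt J)$ plus a term that is polylogarithmic in $J$.
- **A gap.** If $m=1$, at most $\tilde O(d^3H^4/\Delta^2)$ episodes are suboptimal. With stochastic transitions, the same assumptions permit an exponential lower bound [11], so determinism cannot be dropped from Theorem 1.

#### Sketch of Proof for Theorem 1

Complete proofs are in the appendix. Call an action a *contender* at $(j,t)$ if it maximizes $\phi_t(x_{j,t},\cdot)^\top\theta$ for some $\theta\in\Theta_j$. The first lemma shows that the single width $s_{j,t}$ controls all contenders.

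**Lemma 1.** *Suppose $\theta^*\in\Theta_j$. There is an interval of length $8s_{j,t}$ that contains $V_t^*(x_{j,t})$ and also $\phi_t(x_{j,t},a)^\top\theta$, for every $\theta\in\Theta_j$ and every $a$ that is a contender or equals $u_{j,t}$.*

Write the regression target as
$$y_j=\varphi_j^\top\theta^*-b_j+\eta_j,\qquad \eta_j=\sum_{t\ge\tau_j}\xi_{j,t},$$
where the bias
$$b_j=V^*_{\tau_j+1}(x_{j,\tau_j+1})-\sum_{t>\tau_j}R_t(x_{j,t},a_{j,t})\ge0$$
is the loss incurred after the last anchor. In the noiseless analysis of [15] the corresponding quantity is zero.

If $\tau_j<H-1$, let $e_j$ be the largest value of $f_{\theta_j}(z_{j,t})-f_{\theta^*}(z_{j,t})$ over $t>\tau_j$, and let $z_j$ be a transition attaining it. Otherwise let $e_j=0$. The next lemma bounds the loss by the anchor's width. It also shows that any bias is witnessed by a polynomial whose scale is set by that width.

**Lemma 2.** *Suppose $\theta^*\in\Theta_j$. Then:*

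*(a) $\min\{\rho_j,H\Delta\}\le8H\sigma_j$.*

*(b) $0\le b_j\le He_j\le16H\sigma_j$.*

*(c) If $e_j>0$, there is a polynomial $P_j$ of degree at most $m$ such that*
$$|P_j(\theta)|\le|f_\theta(z_j)-f_{\theta^*}(z_j)|\quad\text{for }\theta\in\Theta_j,\tag{2}$$
$$P_j(\theta_j)\ge e_j\big(e_j/(16\sigma_j)\big)^{m-1},\tag{3}$$
$$|P_j(\theta)|\le4B\max\{1,B/\sigma_j\}^{m-1}\quad\text{for }\|\theta\|\le B.\tag{4}$$

Two standard estimates control the noise.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $j\le J$:*

*(a) $\theta^*$ satisfies the constraint on $\mathrm{Err}_j$, and every $\theta\in\Theta_j$ satisfies*
$$\sum_{i<j}\sum_t\big(f_\theta(z_{i,t})-f_{\theta^*}(z_{i,t})\big)^2\le40dL.$$

*(b) $\big\|\sum_{i<j}\varphi_i\eta_i\big\|^2_{\Lambda_j^{-1}}\le3HdL$.*

By (2) and Lemma 3, each witness is small at all later parameters. By (3), it is large at its own parameter unless $e_j\ll\sigma_j$. Polynomials of degree at most $m$ form a space of dimension $D$, which limits how often this can happen. The following matrix form of the eluder argument [10] makes the limit quantitative.

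**Lemma 4.** *Let $M$ be an $n\times n$ matrix of rank at most $D$ with $|M_{ik}|\le U$. Suppose that $M_{kk}^2\le W$ and $\sum_{i<k}M_{ik}^2\le W$ for all $k$. Then $\sum_kM_{kk}^2\le4WD\ln(1+nU^2/W)$.*

The remaining episodes have $e_j\ll\sigma_j$. Their bias is a small fraction of the width, and the regression can absorb it.

**Lemma 5.** *On $\mathcal E$, if $\theta^*\in\Theta_j$ for some $j<J$, then $\sum_{i\le j}b_i^2\le\beta^2/4$.*

Lemma 5 keeps $\theta^*$ in the next ellipsoid, so $\theta^*$ is never excluded. Theorem 1 then follows from Lemma 2(a) and the usual bound on the sum of squared widths.

### 5.2. The Exponent Must Grow with the Number of Actions

**Theorem 2.** *Let $A\ge2$, $d\ge256A^2$, $H\ge A^3(\log_2d)^2$ and $J\ge1$. For every algorithm there is a system with $A$ actions, a fixed initial state and standard Gaussian noise, satisfying Assumption 1 with $B=4\sqrt d$, on which*
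$$\mathbb E\,\mathrm{Regret}(J)\ge\frac1{21}\min\Big\{J,\ \Big(\frac{d}{4A^2}\Big)^{A/4}\sqrt J\Big\}.$$
*This holds even if the algorithm knows the transition function.*

In particular, no algorithm has regret $g(A)\,\mathrm{poly}(d,H,B)\sqrt J$, whatever the function $g$. The lower bound $2^{\Omega(A)}$ of [14] does not exclude such a guarantee. For fixed $A$, $B=4\sqrt d$, $A^3(\log_2d)^2\le H\le d$ and $J\ge d^{A/2}$, Theorems 1 and 2 place the minimax regret at $d^{\Theta(A)}\sqrt J$, up to logarithmic factors.

#### Constructive Proof for Theorem 2

As in [14], the agent searches for a hidden word over a sequence of rounds, and values shrink from one round to the next. Here each action selects a coordinate over a large alphabet, and the value is only quadratic in the word.

Let $k=A$, and let $n=2^\ell$ be the largest power of two with $(kn)^2\le d$. Then $\ell\ge4$. The hidden word is $v\in[n]^k$, and the number of words is $N=n^k\ge\max\{256,(d/(4A^2))^{A/2}\}$.

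**Transitions.** A state consists of numbers $(c,\alpha,\lambda)$, a set $S\subseteq[k]$ of coordinates opened in the current round, and sets $U_1,\dots,U_k\subseteq[n]$. Initially $c=0$, $\alpha=1/k$, $\lambda=1/(8k^2)$, and all the sets are empty. Write $p=|S|$ and $\lambda'=\alpha/(8k)$. The actions are $1,\dots,k$.

- If some $U_i$ has more than one element, action $1$ replaces it by its lower half, and every other action replaces it by its upper half.
- Otherwise, an action $i\notin S$ *opens* coordinate $i$. It adds $i$ to $S$ and sets $U_i=[n]$.
- Otherwise, an action $i\in S$ *closes* the round. It empties $S$ and replaces $(c,\alpha,\lambda)$ by $(c-\alpha p+\lambda p^2,\ \alpha-2\lambda p,\ \lambda')$.

The state space is the set of states reachable in this way. The transitions do not depend on $v$.

Every state satisfies
$$4k\lambda\le\alpha\le8k\lambda.\tag{5}$$
This holds initially. Given (5) and $1\le p\le k$, closing a round multiplies $\alpha$ by a factor in $[1/2,\,1-1/(4k)]$, which preserves (5). In particular $\lambda'\le\lambda$.

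Let $\alpha_r$ and $c_r$ be the values after $r$ rounds have closed. Then
$$k\alpha_r\le\Big(1-\frac1{4k}\Big)^r,\qquad\sum_r\alpha_r\le4.\tag{6}$$
Closing a round lowers $\alpha$ by $2\lambda p$. By (5), it lowers $c$ by an amount between $3k\lambda p$ and $8k\lambda p$. Hence
$$-4\le c_r\le-\tfrac32(1-k\alpha_r).\tag{7}$$

**Values.** At a state $x$, define
$$y=|\{i\in S:v_i\notin U_i\}|,\qquad z=|\{i\notin S:v_i\notin U_i\}|,\qquad T=p+y+z\le2k,$$
$$\Phi_v(x)=c-\alpha T+\lambda T^2-(\lambda-\lambda')y^2.$$
By (5), this expression is nonincreasing in $T\in[0,2k]$ and in $y\ge0$, and
$$c-2k\alpha\le\Phi_v(x)\le c.\tag{8}$$

Call $x$ a *hit* for $v$ if $S=\varnothing$ and $z=0$, that is, if a round begins with $U_i=\{v_i\}$ for all $i$. A state is a hit for at most one word. We claim that
$$\Phi_v(x)-\max_a\Phi_v(F(x,a))=(\alpha-\lambda)\,\mathbf 1[x\text{ is a hit for }v].\tag{9}$$
There are three kinds of moves to check.

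- Halving $U_i$ either leaves $(T,y)$ unchanged or raises both by one. At least one of the two halves leaves them unchanged.
- Opening $i$ leaves $(T,y)$ unchanged if $v_i\notin U_i$. Otherwise it raises $T$ by one and leaves $y$ unchanged.
- Closing gives the value
$$c-\alpha p+\lambda p^2-(\alpha-2\lambda p)(y+z)+\lambda'(y+z)^2=c-\alpha T+\lambda T^2-(\lambda-\lambda')(y+z)^2.$$
This is at most $\Phi_v(x)$, with equality when $z=0$.

Thus no action increases $\Phi_v$, and some action preserves it unless $x$ is a hit. At a hit, $T=0$ and every action leads to $T=1$, $y=0$. This proves (9).

**Rewards and features.** Let $\epsilon=\min\{1,\sqrt{N/(12J)}\}$. In system $v$, a transition into $x'$ has mean reward $\epsilon[\Phi_v(x')-\max_a\Phi_v(F(x',a))]$ when $t<H-1$, and $\epsilon\Phi_v(x')$ when $t=H-1$. Backward induction gives $Q_t^*(x,a)=\epsilon\Phi_v(F(x,a))$.

Let $\chi_v\in\{0,1\}^{kn}$ be the one-hot encoding of $v$. The quantities $T$, $y$ and the constant $1$ are linear in $\chi_v$, with coefficients in $[0,2]$, in $[0,1]$, and equal to $1/k$, respectively. Hence $\Phi_v(x)=\chi_v^\top M(x)\chi_v$ for a matrix $M(x)$ that does not depend on $v$.

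Since $|c|\le4$, $\alpha\le1/k$ and $\lambda\le1/(8k^2)$, the entries of $M(x)$ are at most $7/k^2$ in absolute value. Its Frobenius norm is therefore at most $7n/k$. Take
$$\phi_t(x,a)=\frac{k}{7n}\,\mathrm{vec}\,M(F(x,a)),\qquad\theta^*=\frac{7n\epsilon}{k}\,\mathrm{vec}(\chi_v\chi_v^\top),$$
padded with zeros to dimension $d$. Then $\|\phi\|\le1$ and $\|\theta^*\|\le7n\le4\sqrt d$, as required.

**Loss in one episode.** A round lasts at most $k(\ell+1)+1\le\frac32k\ell$ periods. Since $H\ge4k^3\ell^2$, every episode closes $r\ge2k^2\ell$ rounds. By (6) and $k\ell\ge8$, its final state has
$$k\alpha_r\le e^{-k\ell/2}\le\frac1{2\sqrt N}\le\frac1{32}.\tag{10}$$

For a trajectory, let $h_v$ be the sum of $\alpha-\lambda$ over the hits for $v$ that it enters in periods $t<H-1$. By (6), $\sum_vh_v\le4$. So at most $16$ words have $h_v>1/4$.

The initial state is not a hit and has $\Phi_v=-7/8$, so the optimal value is $-7\epsilon/8$. By (7)–(10), the trajectory has total mean reward at most
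$$\epsilon(h_v+c_r)\le\epsilon\big(h_v-\tfrac32+\tfrac3{64}\big).$$
Its loss in system $v$ is therefore at least $\epsilon/4$ whenever $h_v\le1/4$.

**Information.** Define a reference system $0$ with the same transitions and features. Its mean reward is zero before the last period and $\epsilon c(x')$ in the last period. By (6) and (8)–(10), along any trajectory,
$$\sum_v\sum_t(R_t^v-R_t^0)^2\le\epsilon^2\Big(\sum_r\alpha_r^2+N\cdot\frac1N\Big)\le3\epsilon^2.$$
Let $\mathbb P_v$ and $\mathbb P_0$ be the laws of the $J$ episodes. The chain rule for relative entropy gives
$$\frac1N\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{3\epsilon^2J}{2N}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_v$ is at most $1/4$.

Let $Z_v\in[0,1]$ be the fraction of episodes with $h_v\le1/4$. On every sample path, the average of $Z_v$ over $v$ is at least $1-16/N\ge15/16$. Hence $\mathbb E_vZ_v\ge11/16$ for some $v$. In that system the expected regret is at least
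$$\frac{11}{64}\epsilon J\ge\frac1{21}\min\{J,\sqrt{NJ}\}.\qquad\blacksquare$$

## 6. Computational Efficiency

The widths and the regression in ACP can be computed in polynomial time. The minimization of $\mathrm{Err}_j$ and the optimistic choice from $\Theta_j$ are nonconvex problems, and we do not give an efficient method for them.

None should be expected in general. Kane, Liu, Lovett and Mahajan [5] show that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves systems with deterministic transitions, a constant number of actions and linear optimal value functions. Our guarantees are statistical.

## 7. Conclusion

With deterministic transitions and a fixed number of nearly optimal actions, linearity of $Q^*$ alone suffices for square-root regret under reward noise. Resets are unnecessary, and initial states may be adversarial. The number of actions need not enter the exponent of $1/\epsilon$, but it must enter the exponent of $d$.

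Our bounds place the exponent of $d$ in the regret between $A/4$ and $A+1/2$, and we have not determined it exactly. We also do not know whether the exponent of $H$ must grow with $A$, or whether an algorithm can adapt to unknown $m$ and $\Delta$.

## Appendix: Detailed Proof for Theorem 1

Throughout, $L\ge2$. Since $\|\varphi_j\|\le1$, we have $\ln\det\Lambda_J\le d\ln(1+J/d)\le dL$. We will use the identity
$$\det(V+qq^\top)=\det V\,(1+\|q\|^2_{V^{-1}})$$
and the inequality $\min\{1,y\}\le2\ln(1+y)$ for $y\ge0$. Because $\sigma_j\le\beta\|\varphi_j\|_{\Lambda_j^{-1}}$ and $\|\varphi_j\|_{\Lambda_j^{-1}}\le1$, they give
$$\sum_{j<J}\sigma_j^2\le2dL\beta^2.\tag{11}$$
The definition of $\beta$ also gives $\beta^2\ge4096H^2LW$, and hence
$$B+\sqrt{3HdL}\le\beta/2.\tag{12}$$
In particular, every $\Theta_j$, including $\Theta_0$, lies in the ellipsoid $\|\theta-\hat\theta_j\|_{\Lambda_j}\le\beta$.

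### A.1. Proof for Lemma 1

Write $u=u_{j,t}$, $s=s_{j,t}$ and $\hat q_a=\phi_t(x_{j,t},a)^\top\hat\theta_j$. For every $\theta\in\Theta_j$, the value $\phi_t(x_{j,t},a)^\top\theta$ lies in $[\hat q_a-w_a,\hat q_a+w_a]$.

A contender $a$ is at least as good as $u$ under some such $\theta$, so $\hat q_a+w_a\ge\hat q_u-s$. The choice of $u$ gives $\hat q_a+3w_a\le\hat q_u+3s$. Subtracting yields $w_a\le2s$, and therefore
$$[\hat q_a-w_a,\hat q_a+w_a]\subseteq[\hat q_u-5s,\hat q_u+3s].$$
The inclusion also holds for $a=u$. Since $\theta^*\in\Theta_j$, an optimal action is a contender, so $V_t^*(x_{j,t})$ lies in the same interval. ∎

### A.2. Proof for Lemma 2

(a) Each applied action is either $u_{j,t}$ or a contender. By Lemma 1 with $\theta=\theta^*$, it loses at most $8s_{j,t}$. If $\sigma_j<\Delta/8$, then (1) gives $s_{j,t}\le\sigma_j$ for all $t$, so $\rho_j\le8H\sigma_j$. Otherwise $H\Delta=8H\sigma_j$.

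(b) If $\tau_j=H-1$, then $b_j=e_j=0$. Suppose $\tau:=\tau_j<H-1$. All actions after period $\tau$ are greedy for $\theta_j$, so the predicted rewards telescope:
$$\sum_{t>\tau}f_{\theta_j}(z_{j,t})=\max_a\phi_{\tau+1}(x_{j,\tau+1},a)^\top\theta_j\ge V^*_{\tau+1}(x_{j,\tau+1}).$$
The inequality holds because $\theta_j$ was chosen optimistically from a set containing $\theta^*$. Subtracting the mean rewards gives $0\le b_j\le He_j$.

Write $z_j=(x,a,x',t)$, where $t>\tau$. If $t<H-1$, let $\mathcal G$ be the set of contenders at $(j,t+1)$. By Lemma 1 and (1), each of them loses at most $8s_{j,t+1}<\Delta$. Assumption 2 then gives $|\mathcal G|\le m$. If $t=H-1$, let $\mathcal G$ consist of one arbitrary action.

For $a'\in\mathcal G$, define the affine function
$$g_{a'}(\theta)=\big[\phi_t(x,a)^\top\theta-Q_t^*(x,a)\big]-\big[\phi_{t+1}(x',a')^\top\theta-V_{t+1}^*(x')\big].$$
Let $\theta\in\Theta_j$. The action $a$ is a contender at $(j,t)$, so Lemma 1 and (1) bound each bracket by $8\sigma_j$ in absolute value. The second bracket is zero when $t=H-1$. Moreover, $\mathcal G$ contains an action that is greedy for $\theta$ at $x'$. Therefore
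$$|g_{a'}(\theta)|\le16\sigma_j,\qquad\min_{a'\in\mathcal G}g_{a'}(\theta)=f_\theta(z_j)-f_{\theta^*}(z_j)\qquad\text{for all }\theta\in\Theta_j.\tag{13}$$
Taking $\theta=\theta_j$ gives $e_j\le16\sigma_j$.

(c) Define
$$P_j(\theta)=(16\sigma_j)^{1-|\mathcal G|}\prod_{a'\in\mathcal G}g_{a'}(\theta).$$
For $\theta\in\Theta_j$, keep the smallest factor and bound the others by (13). This gives (2). At $\theta_j$ every factor is at least $e_j$, and $e_j\le16\sigma_j$, which gives (3). For $\|\theta\|\le B$ every factor is at most $4B$ in absolute value, which gives (4). ∎

### A.3. Proof for Lemma 3

(a) Let $h_\theta=f_\theta-f_{\theta^*}$. On the ball of radius $B$, $|h_\theta|\le4B$ and $h_\theta$ is $2$-Lipschitz in $\theta$. Define
$$X_j(\theta)=\sum_{i<j}\sum_t\xi_{i,t}h_\theta(z_{i,t}),\qquad Y_j(\theta)=\sum_{i<j}\sum_th_\theta(z_{i,t})^2.$$
The transition $z_{i,t}$ is determined before $\xi_{i,t}$ is drawn. So for fixed $\theta$, the process $\exp(X_j(\theta)/2-Y_j(\theta)/8)$ is a nonnegative supermartingale.

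Take a net $\mathcal N$ of the ball with radius $1/(4JHB)$ and at most $(9JHB^2)^d$ points. By Ville's inequality and a union bound, with probability at least $1-\delta/3$,
$$X_j(\theta)\le Y_j(\theta)/4+2\ln(3|\mathcal N|/\delta)\le Y_j(\theta)/4+4dL$$
for all $j$ and all $\theta\in\mathcal N$. Also, with probability at least $1-\delta/3$, every $|\xi_{i,t}|$ is at most $\sqrt{2L}\le L$.

Moving $\theta$ to its nearest net point then changes $Y_j$ by at most $4$ and $X_j$ by at most $L/2$. Hence $X_j(\theta)\le Y_j(\theta)/4+5dL$ throughout the ball, and
$$\mathrm{Err}_j(\theta)-\mathrm{Err}_j(\theta^*)=Y_j(\theta)-2X_j(\theta)\ge Y_j(\theta)/2-10dL.$$
It follows that $\mathrm{Err}_j(\theta^*)$ is within $10dL$ of the minimum. Any $\theta$ within $10dL$ of the minimum has $Y_j(\theta)\le40dL$.

(b) Condition on earlier episodes and on $x_{i,0}$. Then $\varphi_i$ and $\tau_i$ are determined, and $\mathbb E[e^{\lambda\eta_i}]\le e^{H\lambda^2/2}$ for all $\lambda$. Under these conditions, the self-normalized bound [1, Theorem 1] states that, with probability at least $1-\delta/3$, for all $j$,
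$$\Big\|\sum_{i<j}\varphi_i\eta_i\Big\|^2_{\Lambda_j^{-1}}\le H\big(\ln\det\Lambda_j+2\ln(3/\delta)\big).$$
For $j\le J$, the right side is at most $3HdL$. ∎

### A.4. Proof for Lemma 4

Let the columns of the $n\times r$ matrix $O$, with $r\le D$, be an orthonormal basis of the column space of $M$. Let $q_i$ be the $i$th row of $O$, and let $v_k=O^\top M_{\cdot k}$. Then
$$M_{ik}=q_i^\top v_k,\qquad\|v_k\|^2\le nU^2,\qquad\sum_iq_iq_i^\top=I_r.$$
Put $\mu=W/(nU^2)$ and $V_k=\mu I_r+\sum_{i<k}q_iq_i^\top$. Then $\|v_k\|^2_{V_k}\le2W$. By the Cauchy–Schwarz inequality and $M_{kk}^2\le W$,
$$M_{kk}^2\le2W\min\{1,\|q_k\|^2_{V_k^{-1}}\}\le4W\ln\frac{\det V_{k+1}}{\det V_k}.$$
The sum over $k$ telescopes to $4Wr\ln(1+1/\mu)$. ∎

### A.5. Proof for Lemma 5

The sets are nested, so Lemma 2 applies to every episode $i\le j$. Divide these episodes into three groups.

**Episodes with $\sigma_i<J^{-1/2}$.** By Lemma 2(b), they contribute at most $256H^2$ to $\sum_ib_i^2$.

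**Other episodes with $e_i\le16\sigma_i/\kappa$.** By Lemma 2(b) and (11), they contribute at most
$$\frac{256H^2}{\kappa^2}\cdot2dL\beta^2=\frac{\beta^2}{8}.$$

**The remaining episodes.** Form the matrix $M_{ik}=P_i(\theta_k)$, with $i$ and $k$ ranging over this group in chronological order. We verify the hypotheses of Lemma 4.

- Each $P_i$ is a combination of the $D$ monomials of degree at most $m$, so $M$ has rank at most $D$.
- By (4), its entries are bounded by $U=4B(B\sqrt J)^{m-1}$.
- By (2), $M_{kk}^2\le e_k^2\le16B^2\le W$.
- For $i<k$ we have $\theta_k\in\Theta_k\subseteq\Theta_i$. So (2) and Lemma 3(a) give $\sum_{i<k}M_{ik}^2\le40dL\le W$.

Since $JU^2/W\le(JB^2)^m$, Lemma 4 yields $\sum_kM_{kk}^2\le4WDmL$. By (3), episodes in this group satisfy $e_k\le\kappa^{m-1}M_{kk}$. Their contribution is therefore at most $4H^2\kappa^{2m-2}mDWL$.

Because $mDWL\ge256$, the first and third groups together contribute at most
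$$5H^2\kappa^{2m-2}mDWL=\frac{5\beta^2}{4096}\le\frac{\beta^2}{8}.$$
The total is at most $\beta^2/4$. ∎

### A.6. Proof for Theorem 1

Work on $\mathcal E$. We show by induction that $\theta^*\in\Theta_j$ for all $j<J$. This holds for $j=0$. If it holds for $j$, write
$$\hat\theta_{j+1}-\theta^*=\Lambda_{j+1}^{-1}\Big(-\theta^*+\sum_{i\le j}\varphi_i\eta_i-\sum_{i\le j}\varphi_ib_i\Big).$$
Let $\Psi$ be the matrix with rows $\varphi_0^\top,\dots,\varphi_j^\top$. Since $\Psi(I+\Psi^\top\Psi)^{-1}\Psi^\top\preceq I$, we have, as in [17],
$$\Big\|\sum_{i\le j}\varphi_ib_i\Big\|^2_{\Lambda_{j+1}^{-1}}\le\sum_{i\le j}b_i^2.$$
Lemma 3(b), Lemma 5 and (12) now give
$$\|\hat\theta_{j+1}-\theta^*\|_{\Lambda_{j+1}}\le B+\sqrt{3HdL}+\beta/2\le\beta.$$
By Lemma 3(a), $\theta^*$ also satisfies the constraint on $\mathrm{Err}_{j+1}$. Hence $\theta^*\in\Theta_{j+1}$.

Lemma 2(a) therefore applies to every episode. With (11), it gives
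$$\sum_{j<J}\min\{\rho_j,H\Delta\}^2\le128H^2dL\beta^2\le\kappa^2\beta^2=\Gamma.\qquad\blacksquare$$
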